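\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\GT}{\mathcal{G}_T}
\newcommand{\Tu}{\mathcal{T}_u}
\newcommand{\Tv}{\mathcal{T}_v}
\newcommand{\rms}[1]{\|#1\|_{\mathbb{E}}}

\title{Simplifying and Correcting the Convergence Proof of 0/1 Adam\\ via Round-wise Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
0/1 Adam reduces the communication of distributed Adam by combining a frozen variance, error-compensated compression and local steps. Its convergence theorem (Lu et al., 2022) asserts a linear speedup for every synchronization schedule with bounded gaps. In this paper, we give a short analysis that treats a whole communication round as one heavy-ball step. It needs two elementary lemmas and one descent inequality. We also show that the theorem is false in its stated generality: already in one dimension, gaps alternating between 3 and 2 can keep the gradient from ever decreasing. Our bound holds for every schedule and has two additional schedule-dependent terms, both of which are unavoidable. It gives the original rate when these terms are small, for instance for constant or monotone gaps of at least two steps. It needs no condition on the learning rate or on $\beta_2$.
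\end{abstract}

\section{Introduction}
\label{sec:intro}
Adam \cite{adam} is a standard optimizer for large models, and communication is a main cost of running it on many workers. Lu, Li, Zhang, De Sa and He \cite{lu} proposed \textbf{0/1 Adam} to lower this cost. Its $n$ workers refresh the variance only at steps in a set $\Tv$ of size $m$. They exchange compressed updates only at steps in a set $\Tu$, whose gaps are at most $H$.

Let $\sigma$ bound the gradient noise and $\Delta$ the compression error. The main theorem of \cite{lu} (Theorem 1 there) takes $\beta_2^m\ge 1-\beta_1$ and the learning rate
\begin{equation}
\label{eq:lr}
\gamma=\min\Big\{\sqrt{\frac{n}{\sigma^2T}},\ \frac{1}{4L\sqrt{G_\infty^2+\epsilon}},\ \frac{2\sqrt{G_\infty^2+\epsilon}}{L},\ \frac16\Big\}.
\end{equation}
It asserts that, for arbitrary $\Tv$ and $\Tu$, the average $\tilde x_t$ of the workers' models satisfies
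\begin{equation}
\label{eq:claim}
\GT:=\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\tilde x_t)\|^2
= O\Big(\frac{\sigma}{\sqrt{nT}}+\frac{H^2\Delta^2(m+n)}{T}+\frac1T\Big).
\end{equation}
The proof follows the algorithm one step at a time. It uses six lemmas, two separate descent arguments, and a case distinction on membership in $\Tv$ and $\Tu$.

We follow the algorithm one \emph{round} at a time, which makes the proof much shorter. It also reveals a term that the original proof loses, and this term is real. \emph{The statement for arbitrary $\Tu$ is false, so we cannot prove it verbatim.} We prove a corrected bound for every $\Tu$ and show by example that the corrections are needed. Our contributions are:
\begin{itemize}[nosep,leftmargin=12pt]
\item We reduce each round of 0/1 Adam to one preconditioned minibatch SGD step with a remainder (Section~\ref{sec:round}).
\item We prove a convergence bound for all schedules, learning rates and $\beta_2$, in which $H+\Delta$ takes the place of $H\Delta$ (Theorem~\ref{thm:main}). The proof uses no result of \cite{lu}.
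\item We recover \eqref{eq:claim} under a condition on the schedule that is sharp in its dependence on $T$. With Adam's usual update order and a scalar rescaling of the stored errors, we recover it for every schedule (Corollary~\ref{cor:rate} and Proposition~\ref{prop:counter}).
\end{itemize}

\section{Related Work}
\textbf{Error feedback and local steps.}
Error feedback for 1-bit training goes back to \cite{seide}. It is usually analyzed through an auxiliary sequence that stays near the iterates and moves like SGD \cite{sparsified,karimireddy,doublesqueeze}, an instance of the perturbed iterate method \cite{mania}. The same method handles local steps \cite{stich} and their combination with compression \cite{basu}. Zheng, Huang and Kwok \cite{zheng} rescale the stored error by the ratio of consecutive learning rates. Our rescaling is their device, applied to an effective learning rate.

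\textbf{Momentum.}
Removing momentum by a linear shift of the iterate is standard \cite{ghadimi,yang,yu}. The analyses of SlowMo \cite{slowmo} and FedCM \cite{fedcm} apply such a shift once per round. Our weights $\lambda_j$ are a form of the time-varying shift of Sebbouh, Gower and Defazio \cite{sebbouh}. AutoLoCo \cite{autoloco} adjusts its outer momentum and step size to a varying synchronization interval.

\textbf{Compressed Adam.}
The closest works are \cite{lu} and its predecessor 1-bit Adam \cite{onebit}. From \cite{lu} we keep two ideas: subtracting both momentum and error from the iterate, and paying a crude price for each variance update. We know of no other proof of \eqref{eq:claim} and no earlier counterexample. Periodic one-dimensional counterexamples for Adam itself appear in \cite{reddi}. They exploit the variance, which plays no role in ours.

\section{A Closer Look at Synchronization in 0/1 Adam}
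\label{sec:look}
\textbf{Problem formulation.}
The goal is to minimize $f(x)=\E_\zeta f(x;\zeta)$ over $\mathbb{R}^d$, where $\inf f>-\infty$. The sets $\Tv,\Tu\subseteq\{0,\dots,T-1\}$ are fixed in advance. Adding $T-1$ to $\Tu$ does not affect $\GT$, so we do this. Cutting time after each element of $\Tu$ gives \emph{rounds}
\[
B_j=\{s_j,\dots,s_{j+1}-1\},\qquad h_j=|B_j|,\qquad 0=s_0<\dots<s_J=T.
\]
Algorithm~\ref{algo} is 0/1 Adam in this notation. A tilde denotes the average over workers, and $D_t=\operatorname{diag}(v_t+\epsilon)^{-1/2}$ with $\epsilon>0$.

We adopt two conventions from the proof in \cite{lu}. The buffer is compressed without the factor $\gamma$, and the index $t'$ of their pseudocode is the first step of the current round.

\begin{algorithm}[ht]
\small
\caption{0/1 Adam \cite{lu} with a constant learning rate, written in rounds}
\label{algo}
\begin{algorithmic}[1]
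\State Set $X_0=M_0=v_0=0$.
\For{$j=0,\dots,J-1$}
  \State Every worker $i$ overwrites its state: $x^{(i)}_{s_j}=X_j$ and $m^{(i)}_{s_j}=M_j$.
  \For{$t\in B_j$}
    \State Sample a gradient $g^{(i)}_t$ at $x^{(i)}_t$ and set $m^{(i)}_{t+1}=\beta_1m^{(i)}_t+(1-\beta_1)g^{(i)}_t$.
    \State Let $p^{(i)}_t=m^{(i)}_t$ (\emph{lagged version}) or $p^{(i)}_t=m^{(i)}_{t+1}$ (\emph{standard version}).
    \State $x^{(i)}_{t+1}=x^{(i)}_t-\gamma D_tp^{(i)}_t$.
    \State $v_{t+1}=\beta_2v_t+(1-\beta_2)\tilde g_t^{\,2}$ if $t\in\Tv$, and $v_{t+1}=v_t$ otherwise.
  \EndFor
  \State $\bar u_j=\textbf{1bit-AllReduce}(u^{(i)}_j)$, where $u^{(i)}_j=\sum_{t\in B_j}p^{(i)}_t$ (Appendix~\ref{app:allreduce}).
  \State $M_{j+1}=\bar u_j/h_j$ and $X_{j+1}=X_j-\gamma D_{s_{j+1}-1}\bar u_j$.
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Issue with rounds of length one.}
The pseudocode in \cite{lu} is the lagged version. In that version a round of length one discards its gradient before it can enter the buffer. We call such a round \emph{idle}, and write $N$ for the number of idle rounds. The standard version uses Adam's usual update order and has $N=0$. It is presumably the intended one, since the experiments in \cite{lu} begin with thousands of rounds of length one. Our proof covers both versions at once.

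\textbf{Issue with rounds of varying length.}
Error feedback withholds an error in one round and returns it in the next. In 0/1 Adam both contributions also enter the momentum, divided by the lengths of their respective rounds. When the lengths differ, their effects need not cancel. We call a maximal run of consecutive rounds of equal length a \emph{stage}, and write $K$ for the number of stages.

\textbf{The original proof and its gap.}
In the proof of \cite[Lemma 9]{lu}, the auxiliary sequence picks up a remainder $q_t$ of order $\gamma$ at each synchronization. In the smoothness inequality that follows, the terms $A_3$ and $A_4$ contain $\gamma q_t$ in place of $q_t$. This extra factor of $\gamma$ hides both issues.

\section{Round-wise Analysis}
\label{sec:round}
\textbf{A round is a heavy-ball step.}
Within round $j$, each $p^{(i)}_t$ is a convex combination of $M_j$ and the gradients of worker $i$ in that round. Summing over the round gives
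\begin{equation}
\label{eq:unroll}
u^{(i)}_j=\alpha_jM_j+\sum_{t\in B_j}\theta_tg^{(i)}_t,\qquad \alpha_j+\sum_{t\in B_j}\theta_t=h_j,
\end{equation}
with deterministic coefficients. Each $\theta_t$ is a possibly empty partial sum of $(1-\beta_1)\sum_{k\ge0}\beta_1^k$, so $\theta_t\in[0,1]$. The coefficient $\alpha_j$ is $\sum_{k=0}^{h_j-1}\beta_1^k$ in the lagged version and $\sum_{k=1}^{h_j}\beta_1^k$ in the standard one. With $q=(1+\beta_1)/2<1$, we therefore have
\begin{equation}
\label{eq:alpha}
\alpha_j\le\frac1{1-\beta_1},\qquad\text{and}\qquad \alpha_j\le qh_j\ \text{ unless round $j$ is idle}.
\end{equation}
Error feedback returns $\bar u_j=\tilde u_j+e_j-e_{j+1}$, where $e_j$ is the total error stored before round $j$ (Appendix~\ref{app:allreduce}). Hence
\begin{equation}
\label{eq:hb}
h_jM_{j+1}=\alpha_jM_j+\sum_{t\in B_j}\theta_t\tilde g_t+e_j-e_{j+1}.
\end{equation}

\textbf{Looking ahead removes the momentum.}
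A vector transmitted in round $j$ moves the model once directly, and again in later rounds through the momentum. We record its total effect in a weight $\lambda_j$. Set $\alpha_J=\lambda_J=0$, and define backwards
\begin{equation}
\label{eq:lambda}
\lambda_j=1+\frac{\alpha_{j+1}}{h_j}\lambda_{j+1},\qquad\text{except that $\lambda_j=0$ if round $j$ is idle}.
\end{equation}
With $P_j=D_{s_j}$, our auxiliary sequence is
\begin{equation}
\label{eq:Y}
Y_j=X_j-\gamma\lambda_jP_j(\alpha_jM_j+e_j).
\end{equation}
We compare its increment with a minibatch SGD step of total weight $W_j$, and define the remainder $r_j$ by
\begin{equation}
\label{eq:sgd}
Y_{j+1}=Y_j-\gamma P_jS_j+r_j,\qquad S_j=\lambda_j\sum_{t\in B_j}\theta_t\tilde g_t,\qquad W_j=\lambda_j\sum_{t\in B_j}\theta_t.
\end{equation}
Lemma~\ref{lem:aux} shows that the total size of the remainders is governed by $m$, $N$ and $K$, however many synchronizations there are. What is left is the usual descent argument for SGD.

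\section{Convergence Analysis}
\label{sec:theory}
We work under the five assumptions of \cite{lu}.

\begin{assumption}
\label{as:smooth}
\textbf{Smoothness:} $\nabla f$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}
\label{as:var}
\textbf{Noise:} $g^{(i)}_t=\nabla f(x^{(i)}_t;\zeta^{(i)}_t)$ with fresh independent samples. For all $x$, we have $\E_\zeta\nabla f(x;\zeta)=\nabla f(x)$ and $\E_\zeta\|\nabla f(x;\zeta)-\nabla f(x)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}
\label{as:grad}
\textbf{Gradient bound:} $\|g^{(i)}_t\|_\infty\le G_\infty$ for all $i$ and $t$.
\end{assumption}
\begin{assumption}
\label{as:comp}
\textbf{Compression:} $\E\|\C[x]-x\|^2\le\Delta^2$ for all $x$, with any randomness of $\C$ drawn afresh at each call.
\end{assumption}
\begin{assumption}
\label{as:gap}
\textbf{Round length:} $h_j\le H$ for all $j$.
\end{assumption}

\textbf{Remarks on the assumptions.}
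Assumption~\ref{as:gap} includes the first and last rounds, as the proof in \cite{lu} also requires. We write $a\lesssim b$ or $a=O(b)$ when $a\le Cb$ for a constant $C$ depending only on $f(0)-\inf f$, $G_\infty$, $d$, $\epsilon$, $\beta_1$ and $L$. All of these are suppressed in \eqref{eq:claim} too.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{as:smooth} to \ref{as:gap} hold. For all $\Tv$, $\Tu$, $\gamma>0$ and $\beta_1,\beta_2\in[0,1)$, both versions of Algorithm~\ref{algo} satisfy
\[
\GT\lesssim\frac1{\gamma T}+\frac{\gamma\sigma^2}{n}+\gamma^2(H+\Delta)^2+\frac{(m+N)(H+\Delta)+K\Delta}{T}.
\]
\end{theorem}

To reach the form \eqref{eq:claim}, the last steps of the proof in \cite{lu} absorb $G_\infty^2d$ into $\Delta^2$ and drop a factor $1/\sigma^2$. This treats $1/\Delta$ and $1/\sigma$ as bounded. We make that convention explicit, and Appendix~\ref{app:counter} shows that \eqref{eq:claim} fails without it.

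\begin{corollary}
\label{cor:rate}
Let Assumptions~\ref{as:smooth} to \ref{as:gap} hold with $\sigma,\Delta\gtrsim1$, and use the learning rate \eqref{eq:lr}. Then \eqref{eq:claim} holds for every $\Tv$ in each of the following cases.
\begin{enumerate}[label=(\roman*),nosep]
\item The schedule satisfies $N(H+\Delta)+K\Delta\lesssim\sigma\sqrt{T/n}+H^2\Delta^2(m+n)$.
\item The gaps of $\Tu$ are constant or monotone, and in the lagged version are at least $2$.
\item $\Tu$ is arbitrary, the standard version is used, and after each round $j\le J-2$ all stored errors are multiplied by $\lambda_j/\lambda_{j+1}$.
\end{enumerate}
\end{corollary}

For the standard version, case (ii) includes the doubling schedules used in \cite{lu}. The rescaling in (iii) needs no communication, since $\lambda_j$ depends only on $\Tu$ and $\beta_1$. For the unmodified algorithm, some restriction on the schedule is necessary.

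\begin{proposition}
\label{prop:counter}
Let $d=n=1$, $\Tv=\emptyset$, $\beta_1=\beta_2=1/2$, $\epsilon=L=G_\infty=\sigma=\Delta=1$ and $\gamma\le1/6$. In each case below there are a convex $f$ and a compressor, independent of $T$ and $\gamma$, such that Assumptions~\ref{as:smooth} to \ref{as:gap} hold with $H=3$ and $f'(x_t)\ge1/5$ for all $t$:
\begin{enumerate}[label=(\alph*),nosep]
\item the lagged version with round lengths $1,1,1,\dots$;
\item the lagged version with round lengths $3,2,3,2,\dots$;
\item the standard version with round lengths $2,1,2,1,\dots$.
\end{enumerate}
\end{proposition}

In all three cases \eqref{eq:claim} would give $\GT=O(T^{-1/2})$, whereas $\GT\ge1/25$.

The examples also show that the dependence on $N$ and $K$ is sharp. Follow one of the patterns for $k$ rounds and use length $2$ afterwards. Then $\GT\ge k/(25T)$. Here $N\le k+1$ and $K\le3$ in case (a), while $N\le1$ and $K\le k+2$ in cases (b) and (c). So both $N/T$ and $K/T$ must appear in Theorem~\ref{thm:main}. With the other parameters fixed, condition (i) reads $N+K=O(\sqrt T)$, and no larger order is allowed for either quantity.

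\section{Conclusion}
Viewed one round at a time, 0/1 Adam is a heavy-ball method, and one change of variables turns it into SGD with a small remainder. This gives a short proof of the rate of \cite{lu}, under a restriction on the schedule that cannot be dropped. The standard update order and a rescaling of the stored errors extend the rate to all schedules.

\appendix

\section{Description of 1bit-AllReduce}
\label{app:allreduce}
Worker $i$ stores an error $\delta^{(i)}_j$ and the server stores an error $\bar\delta_j$, all initially zero. In round $j$ they compute
\begin{align*}
z^{(i)}_j&=\C[u^{(i)}_j+\delta^{(i)}_j], & \delta^{(i)}_{j+1}&=u^{(i)}_j+\delta^{(i)}_j-z^{(i)}_j,\\
\bar u_j&=\C[\tilde z_j+\bar\delta_j], & \bar\delta_{j+1}&=\tilde z_j+\bar\delta_j-\bar u_j.
\end{align*}
Put $e_j=\tilde\delta_j+\bar\delta_j$. Averaging the workers' error updates and adding the server's gives $\bar u_j=\tilde u_j+e_j-e_{j+1}$.

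We write $\rms{Z}=(\E\|Z\|^2)^{1/2}$, which is a norm on random vectors. Each stored error is zero or the error of a single call to $\C$, so Assumption~\ref{as:comp} gives $\rms{e_j}\le2\Delta$.

\section{Theoretical Analysis}
\label{app:proof}
Let $\rho=\gamma(H+\Delta)$ and $c=(G_\infty^2+\epsilon)^{-1/2}$. By induction $0\le v_t\le G_\infty^2$ coordinatewise, so $cI\preceq D_t\preceq\epsilon^{-1/2}I$.

\subsection{Proof of Theorem~\ref{thm:main}}
We apply smoothness to the recursion \eqref{eq:sgd}, using the bounds of Lemma~\ref{lem:aux} below.

Put $a_j=\rms{\nabla f(Y_j)}$. Assumptions~\ref{as:var} and \ref{as:grad} give $\|\nabla f(x^{(i)}_t)\|\lesssim1$. For $t\in B_j$ we have $\rms{x^{(i)}_t-Y_j}\lesssim\rho$, and so
\begin{equation}
\label{eq:transfer}
a_j\lesssim1+\rho,\qquad \E\|\nabla f(\tilde x_t)\|^2\lesssim a_j^2+\rho^2 .
\end{equation}
If $\rho>1$, this gives $\GT\lesssim\rho^2$ and we are done. Assume therefore that $\rho\le1$. Then $a_j\lesssim1$ and $\rms{r_j}\lesssim1$.

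Write each $g^{(i)}_t$ as the sum of $\nabla f(Y_j)$, the drift $\nabla f(x^{(i)}_t)-\nabla f(Y_j)$, and the noise $g^{(i)}_t-\nabla f(x^{(i)}_t)$. This splits $S_j$ as
\[
S_j=W_j\nabla f(Y_j)+b_j+\xi_j,\qquad \rms{b_j}\lesssim W_j\rho,\qquad \rms{\xi_j}^2\lesssim h_j\sigma^2/n .
\]
The last bound holds because the noises are orthogonal across workers and steps, and their weights $\lambda_j\theta_t/n$ are deterministic and $O(1/n)$. Moreover, $\xi_j$ has mean zero given the history before round $j$, and that history determines $Y_j$ and $P_j$. Smoothness and Cauchy--Schwarz now give
\begin{align*}
\E f(Y_{j+1})-\E f(Y_j)
&\le-\gamma\,\E\langle\nabla f(Y_j),P_jS_j\rangle+L\gamma^2\rms{P_jS_j}^2+a_j\rms{r_j}+L\rms{r_j}^2\\
&\le-c\gamma W_ja_j^2+O\big(\gamma W_j\rho a_j+\gamma^2W_j^2(a_j+\rho)^2+\gamma^2h_j\sigma^2/n+\rms{r_j}\big)\\
&\le-\tfrac c2\gamma W_ja_j^2+O\big(\gamma h_j\rho^2+\gamma^2h_j\sigma^2/n+\rms{r_j}\big).
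\end{align*}
For the last line, $\gamma W_j\lesssim\rho$ and $a_j+\rho\lesssim1$ imply $\gamma^2W_j^2(a_j+\rho)^2\lesssim\gamma W_j\rho(a_j+\rho)$. We then used Young's inequality $C\rho a_j\le\frac c2a_j^2+\frac{C^2}{2c}\rho^2$ and $W_j\lesssim h_j$.

Sum over $j$ and divide by $\gamma$. Since $Y_0=0$ and $\sum_jh_j=T$, we obtain
\[
\sum_{j<J}W_ja_j^2\lesssim\frac1\gamma+T\rho^2+\frac{T\gamma\sigma^2}{n}+(m+N)(H+\Delta)+K\Delta .
\]
Finally, $h_j\lesssim W_j$ except in the $N$ idle rounds, where $h_ja_j^2\lesssim1$. So \eqref{eq:transfer} gives $T\GT\lesssim\sum_jW_ja_j^2+N+T\rho^2$, and the theorem follows. \qed

\subsection{Technical Lemmas}
\begin{lemma}
\label{lem:move}
We have $\rms{M_j}\lesssim1+\Delta$ for $j\le J$. For $j<J$ and $t\in B_j$, we have $\rms{x^{(i)}_t-X_j}\lesssim\rho$ and $\rms{X_{j+1}-X_j}\lesssim\rho$.
\end{lemma}
\begin{proof}
In an idle round, \eqref{eq:hb} reads $M_{j+1}+e_{j+1}=M_j+e_j$. In any other round, \eqref{eq:alpha}, \eqref{eq:hb} and the bound $2\Delta$ on the errors give
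\[
\rms{M_{j+1}+e_{j+1}}\le q\rms{M_j+e_j}+O(1+\Delta).
\]
Since $M_0+e_0=0$ and $q<1$, the first claim follows.

The convex combinations leading to \eqref{eq:unroll} now give $\sum_{t\in B_j}\rms{p^{(i)}_t}\le\alpha_j\rms{M_j}+O(h_j)\lesssim H+\Delta$. Hence also $\rms{\bar u_j}\lesssim H+\Delta$. Multiplying by $\gamma\epsilon^{-1/2}$ bounds both displacements.
\end{proof}

\begin{lemma}
\label{lem:aux}
For $j<J$ we have $0\le\lambda_j\lesssim1$ and $W_j\lesssim h_j$, and $W_j\gtrsim h_j$ unless round $j$ is idle. Moreover, for $t\in B_j$,
\[
\rms{x^{(i)}_t-Y_j}\lesssim\rho,\qquad \rms{r_j}\lesssim\rho,\qquad \sum_{k<J}\rms{r_k}\lesssim(m+N)\rho+\gamma K\Delta .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:alpha} and \eqref{eq:lambda}, $\alpha_j\lambda_j\le(1-\beta_1)^{-1}+q\,\alpha_{j+1}\lambda_{j+1}$. Backward induction gives $\alpha_j\lambda_j\lesssim1$, and then \eqref{eq:lambda} gives $\lambda_j\lesssim1$. So $W_j=\lambda_j(h_j-\alpha_j)\lesssim h_j$. In a round that is not idle, $\lambda_j\ge1$ and $W_j\ge(1-q)h_j$.

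Lemma~\ref{lem:move} and \eqref{eq:Y} give $\rms{Y_j-X_j}\lesssim\rho$. Together with the displacement bounds of that lemma and $\gamma\|S_j\|\lesssim\rho$, this proves the first two displayed bounds.

At most $m+N$ rounds meet $\Tv$ or are idle, and they contribute $O((m+N)\rho)$ to the sum. In any other round, $D_t=P_j$ for $s_j\le t\le s_{j+1}$, so $X_{j+1}=X_j-\gamma h_jP_jM_{j+1}$. Using \eqref{eq:lambda} and then \eqref{eq:hb}, we get
\begin{equation}
\label{eq:key}
\begin{aligned}
Y_{j+1}&=X_j-\gamma P_j\big(\lambda_jh_jM_{j+1}+\lambda_{j+1}e_{j+1}\big)\\
&=Y_j-\gamma P_jS_j+\gamma(\lambda_j-\lambda_{j+1})P_je_{j+1}.
\end{aligned}
\end{equation}
These rounds therefore contribute $O(\gamma\Delta V)$, where $V=\sum_{j<J}|\lambda_j-\lambda_{j+1}|$.

If rounds $j,j+1,j+2$ lie in one stage, they share the same $h$ and $\alpha$, and \eqref{eq:lambda} gives $|\lambda_j-\lambda_{j+1}|\le q|\lambda_{j+1}-\lambda_{j+2}|$. This covers all but at most $2K$ indices $j$. Thus $V\le qV+O(K)$, and so $V\lesssim K$.
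\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}
The learning rate \eqref{eq:lr} satisfies $\gamma^2\le n/(\sigma^2T)$ and $1/\gamma\lesssim\sigma\sqrt{T/n}+1$. Theorem~\ref{thm:main} becomes
\[
\GT\lesssim\frac{\sigma}{\sqrt{nT}}+\frac1T+\frac{n(H+\Delta)^2}{\sigma^2T}+\frac{m(H+\Delta)}{T}+\frac{N(H+\Delta)+K\Delta}{T}.
\]
Since $\sigma\gtrsim1$ and $H+\Delta\le(H+\Delta)^2\lesssim H^2\Delta^2$, case (i) follows. In case (ii), allowing for the first and last rounds, $K\le H+2$ and $N\le2$, so (i) applies.

In case (iii), $N=0$ and $1\le\lambda_j\lesssim1$ for $j<J$. Let $e_{j+1}$ denote the stored error after rescaling, so that still $\rms{e_{j+1}}\lesssim\Delta$. For $j\le J-2$, the last term of \eqref{eq:hb} becomes $-(\lambda_{j+1}/\lambda_j)e_{j+1}$. This changes only constants in Lemma~\ref{lem:move}, and it cancels the last term of \eqref{eq:key}. In the final round that term is $O(\gamma\Delta)$. So Lemma~\ref{lem:aux} and Theorem~\ref{thm:main} hold with $K$ replaced by $1$, and \eqref{eq:claim} follows as in case (i). \qed

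\section{Counterexamples}
\label{app:counter}
Nothing in this appendix is used in the proofs above.

\subsection{Proof of Proposition~\ref{prop:counter}}
Take exact gradients and $f'(x)=g\cdot\max\{-1,\min\{1,x+2\}\}$, with $g=3/14$ in cases (a) and (b) and $g=2/7$ in case (c). Then $f$ is convex and bounded below, and $f'=g>1/5$ on $[-1,1]$. Also $D_t=1$ for all $t$.

In case (a), take $\C[x]=x$. Then $\bar u_j=M_j=0$ for all $j$, and the model never moves.

In cases (b) and (c), take $\C[x]=2\lfloor x/2\rfloor+1$. This rounds to a nearest odd integer, so its error is at most $1$. It fixes odd integers, so the server error stays zero. While the iterates lie in $[-1,1]$, the input to the worker's compressor is $\alpha_jM_j+e_j+(h_j-\alpha_j)g$, by \eqref{eq:unroll}.

Suppose that $X_j=0$ and $\alpha_jM_j+e_j=0$ before a long round, as is true for $j=0$. The next two rounds are as follows.
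\begin{center}
\begin{tabular}{cccccccc}
\toprule
case & $h$ & $\alpha$ & $\alpha M+e$ & input & output $\bar u$ & new $e$ & new $M$\\
\midrule
(b) & $3$ & $7/4$ & $0$ & $15/56$ & $1$ & $-41/56$ & $1/3$\\
    & $2$ & $3/2$ & $-13/56$ & $-1/8$ & $-1$ & $7/8$ & $-1/2$\\
\midrule
(c) & $2$ & $3/4$ & $0$ & $5/14$ & $1$ & $-9/14$ & $1/2$\\
    & $1$ & $1/2$ & $-11/28$ & $-1/4$ & $-1$ & $3/4$ & $-1$\\
\bottomrule
\end{tabular}
\end{center}
In both cases $X_{j+2}=0$ and $\alpha_{j+2}M_{j+2}+e_{j+2}=0$, so the pattern repeats. Throughout, $X_j\in\{0,-\gamma\}$ and all momenta lie in $[-1,1]$. Hence $|x_t|\le3\gamma\le1/2$, which closes the induction. \qed

If the buffer carries the factor $\gamma$, as in the pseudocode of \cite{lu}, the compressor $x\mapsto\gamma\,\C[x/\gamma]$ has error at most $1$ and produces the same trajectories.

\subsection{The conventions on $\sigma$ and $\Delta$}
In both examples $d=\epsilon=1$ and $\Tv=\emptyset$.

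\textbf{Small $\sigma$.}
Take $f(x)=\sqrt{1+x^2}$ with exact gradients, $n=1$, rounds of length $2$, the odd-integer compressor, and $\sigma=T^{-1/2}$. Then \eqref{eq:lr} gives $\gamma=1/6$, and \eqref{eq:claim} would give $\GT=O(1/T)$. But $|X_{j+1}-X_j|\ge1/6$, so one of any two consecutive $X_j$ has absolute value at least $1/12$. Thus $\GT$ stays bounded away from zero.

This example also explains why Assumption~\ref{as:comp} must concern the buffer without the factor $\gamma$. Otherwise the same compressor moves the model by at least $1$ in every round, however small $\gamma$ is.

\textbf{Small $\Delta$.}
Take the standard version with $\beta_1=0$, $n=3$, $\sigma=1$, $\Delta=0$ and a single round, so $H=T$. For large $T$ we have $\gamma=\sqrt{3/T}$, and \eqref{eq:claim} would give $\GT=O(T^{-1/2})$. Let $f(x)=\cos x$ and
\[
f'(x;\zeta)=-\sin x+\zeta\max\{0,1-|x|/\gamma\},\qquad \zeta\text{ uniform on }\{-1,1\}.
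\]
Each worker first moves to $\pm\gamma$ and then follows $x\mapsto x+\gamma\sin x$. Its absolute value increases, stays below $\pi$, and grows by a factor of at least $1+2\gamma/\pi$ per step until it reaches $\pi/2$. This takes $O(\sqrt T\log T)$ steps. With probability $3/4$ the three signs are not all equal, and from then on $|\tilde x_t|\in[\pi/6,\pi/3]$. Hence $\GT\ge3/16-o(1)$.

\end{document}
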